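\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Mixture cure additive hazards models under unspecified dependent censoring -- identification and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cure models usually assume that censoring is independent of the outcome and that follow-up outlasts all event times. This paper shows that the mixture cure additive hazards model needs neither assumption. Dropout may depend on the cure status and on unobserved additive frailties through a completely unknown law. One continuous covariate with a non-zero hazard difference then identifies all hazard differences and cure probabilities from arbitrarily short continuous follow-up, without a copula or an exclusion restriction. With logistic incidence, the slopes are estimated at rate $n^{-1/2}$ and the intercept at the optimal rate $n^{-1/3}$. For exogenous covariates, which may be binary, we also allow informative partly interval censoring. A convex criterion gives root-$n$ normal estimates of the hazard differences, and we determine the minimax risk for the cure fraction, up to constants, for every distribution of the last examination time $C$. The parametric rate holds exactly when $E(C^{-2})<\infty$, and a single data-driven estimator attains all these rates.
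\end{abstract}

\section{Introduction}
In many survival studies part of the population never experiences the event of interest. These cured individuals appear in the data only as right-censored observations, so an estimate of their number depends on what is assumed about censoring. It is customary to assume that censoring is independent of the outcome given the covariates, and that follow-up is long enough for all events to occur (Maller and Zhou, 1996). Both assumptions are doubtful in, for example, studies of cancer recurrence. Patients who feel well stop attending the clinic, and recurrences can be very late.

Li and Ma (2024) studied the mixture cure additive hazards (AH) model. It combines a logistic model for being susceptible with the AH model of Aalen (1989) and Lin and Ying (1994) for the susceptible. They fitted it to partly interval-censored data by penalized likelihood under independent censoring, and left dependent censoring, to be treated by copulas, as an open problem. The issue arises even in their simulation design, where the cured and the susceptible are censored by different mechanisms.

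Dependent censoring cannot be handled without some structure (Tsiatis, 1975), and the literature offers three main approaches. The first is to model the dependence. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) use parametric copulas. With a cure fraction, Li et al.\ (2007) assume a dependence structure, and Othus et al.\ (2009) explain the dependence by observed covariates. Lou et al.\ (2026) use a frailty model for informative interval censoring. Delhelle and Van Keilegom (2024) identify a cure model with a parametric copula, parametric margins and bounded event times, and Delhelle et al.\ (2026) add covariates to the copula approach. The second approach leaves the dependence free and obtains bounds (Willems et al., 2025) or ratios of covariate effects (Shih et al., 2026). The third uses covariate variation to identify competing risks with multiplicative structure in both risks (Heckman and Honor\'e, 1989; Abbring and van den Berg, 2003).

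The AH model offers another route. An unobserved additive term in the hazard, independent of the covariates, changes only the baseline. Zhang et al.\ (2005) and Wang et al.\ (2010) used this fact to estimate hazard differences under informative examination times, and we borrow their way of describing dependence. Their argument does not carry over to a cured fraction, because the population hazard is then no longer additive. Selective dropout changes the proportion of susceptible individuals in the risk set, and this unknown proportion multiplies every covariate effect.

This paper shows that the proportion can be recovered, and finds how accurately. We treat two designs. In Design I, every covariate may affect cure, latency and censoring; one covariate is continuous and monitoring is continuous. In Design II, the covariates of interest are exogenous, but they may be binary and the examination times may be of any informative pattern. We know of no earlier result that identifies the mixture cure AH model with the dependence unspecified, or that gives optimal rates for its cure fraction under such censoring.

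Section 2 sets out the model and the two relations on which everything rests. Section 3 constructs the estimators, and Section 4 states the theorems. Section 5 gives explicit rates and an example, and Section 6 concludes. All proofs are in the Supplementary Materials at the end of the paper.

\section{Model and observed data}
Let $U=1$ for a susceptible individual and $U=0$ for a cured one. Let $T$ be the event time, with $T=\infty$ if $U=0$. The study covers $[0,\tau]$, where $\tau>0$ is arbitrary, so susceptible individuals may have $T>\tau$. The covariates $\W$ consist of a baseline vector $z$ and a bounded external $p$-vector $x(t)$, whose left-continuous path is recorded on $[0,\tau]$. Time-fixed covariates may appear in both. Put $X(t)=\int_0^t x(s)ds$ and $\pi(z)=P(U=1\mid\W)$.

Follow-up is described by the random set $K\subset[0,\tau]$ of times at which the individual would be examined while event-free. It contains $0$ and is a finite union of closed intervals, which may be single points. The last examination time is $C=\max K$. For $t\le C$, let $l_t=\max(K\cap[0,t])$ and $r_t=\min(K\cap[t,\tau])$. We observe $n$ independent copies of $(L,R,\W)$, where
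\[
(L,R)=(l_T,r_T)\ \text{ if } T\le C,\qquad (L,R)=(C,\infty)\ \text{ otherwise.}
\]
Write $\delta=\ind\{R<\infty\}$. This scheme produces exact, left-, interval- and right-censored times.

We take $K=K_0\cap[0,D]$. The set $K_0$ is the informative part of follow-up. The time $D$ is an ordinary censoring time, independent of $(U,T,K_0)$ given $\W$. On $[0,\tau]$, the hazard of a susceptible individual is
\begin{equation}\label{model}
h(t\mid U=1,K_0,\W)=h_0(t;K_0,z)+x(t)^\top\beta\ \ge 0,
\end{equation}
where $h_0$ is integrable in $t$ and otherwise unspecified. The joint law of $(U,K_0)$ is also unspecified.

For instance, \eqref{model} holds if an unobserved process, independent of the covariates given $U$, adds to the hazard and also drives attendance. The restriction in \eqref{model} is that the hazard difference is the same for every pattern of attendance. It does not in general cover visits provoked by the event itself.

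\paragraph{Design I: a continuous covariate.}
Write $x(t)=(w,x_2(t)^\top)^\top$ and $z=(w,z_2^\top)^\top$, where $w$ is a time-fixed scalar with hazard difference $\beta_1$. Let $V=(z_2,x_2(\cdot))$ collect the other covariates, if any.

\begin{description}
\item[A1.] (i) $K_0=[0,C_0]$ with $C_0>0$, $C_0$ is independent of $\W$ given $U$, and $h_0=h_0(t;C_0)$.
(ii) $0<\pi(z)<1$, $P(D\ge\tau\mid\W)>0$, and $P(C_0=\tau\mid U=j)>0$ for $j=0,1$.
(iii) The law of $w$ given $V$ has no atoms, and $\int_0^\tau\Var\{x_2(t)\}dt$ is non-singular.
\end{description}
Averaging over $C_0$ returns the usual mixture cure AH model for $T$, and $C_0\equiv\tau$ gives the usual independent censoring. If only a sub-cohort chosen from the covariates is monitored continuously, set $D=0$ for the others.

Let $Y(t)=\ind\{\min(T,C)\ge t\}$ and $N(t)=\ind\{T\le\min(t,C)\}$. Section S1 shows that $N$ has intensity $Y(t)\lambda(t)$, where
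\begin{equation}\label{crude}
\lambda(t)=\frac{h(t)+x(t)^\top\beta}{1+y(z)\,k(t)\exp\{X(t)^\top\beta\}},\qquad y=\frac{1-\pi}{\pi},
\end{equation}
for non-random functions $h$ and $k>0$ with $k(0+)=1$. Under independent censoring, $h$ is the baseline hazard and $k(t)=\exp\int_0^th$. Dependent censoring breaks this link and leaves the form of \eqref{crude} intact.

For estimation we use the logistic model $y(z)=\exp(-\gamma_0-z^\top\gamma)$. Put $\theta=(\beta^\top,\gamma^\top)^\top$, $\kappa=\log k-\gamma_0$ and $\xi=(\theta,h,\kappa)$. Then $\gamma_0=-\kappa(0)$, and \eqref{crude} reads
\[
\lambda_\xi(t)=\frac{h(t)+x(t)^\top\beta}{1+\exp\{\kappa(t)+X(t)^\top\beta-z^\top\gamma\}}.
\]
Throughout, $B$ is a known constant.
\begin{description}
\item[A2.] The incidence is logistic. The norms of the covariates and of $\theta$ are at most $B$, as are the supremum norms and Lipschitz constants of $h$ and $\kappa$. The following are at least $1/B$: $|\beta_1|$; $P(Y(\tau)=1\mid\W)$; the smallest eigenvalues of $\int_0^\tau\Var\{x_2(t)\}dt$ and $\Var(z_2)$; and the density of $w$ given $V$ on a fixed interval, which we take to be $[0,1]$.
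\end{description}

\paragraph{Design II: exogenous covariates.}
\begin{description}
\item[A3.] $K=K_0$, and $x(t)\equiv x$ is independent of $(U,K,z)$.
\item[A4.] $\|x\|\le B$, $\|\beta\|\le B$, $\Var(x)\succeq I/B$, and $P(L\ge1/B,\ \delta=1)\ge1/B$.
\item[A5.] $\|\beta\|\ge1/B$, and $P(T\le t)\le Bt$ for $t\le\tau$.
\end{description}
Here $z$ may act on cure, latency and attendance in any way, and no smoothness is assumed. The last part of A4 says that some events are detected after an event-free examination. A5 is needed only for the cure fraction.

Let $\iota(v)=(e^v-1)/v$, with $\iota(0)=1$, and define
\[
m_u(l,r)=\frac{r\,\iota(ur)}{\iota(u(r-l))},\qquad Z(u)=L+\delta\,m_u(L,R).
\]
Terms multiplied by $\delta=0$ are zero. Write $E_x$ for expectation given the covariate value $x$. Section S4 shows that, under A3,
\begin{equation}\label{key}
E_x\{Z(u)\}=E_{x^*}\{Z(-u)\}\qquad\text{when } u=(x-x^*)^\top\beta,
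\end{equation}
and that $Z(u)$ is non-decreasing in $u$. The baseline hazard, the cure probability and the examination process have all disappeared from \eqref{key}.

\section{Estimation}
\subsection{Computation in Design I}
Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. On the first half, let $\bar\xi=(\bar\theta,\bar h,\bar\kappa)$ minimize the average of
\begin{equation}\label{ls}
\mathcal L_\xi=\int_0^\tau\{Y\lambda_\xi^2\,dt-2\lambda_\xi\,dN\}
\end{equation}
over all $\xi$ obeying the upper bounds in A2.

For individual $i$ in the second half, let $\bar\lambda_i(t)$ be the value of $\lambda_\xi(t)$ at $\bar\xi$. Let $s_i(t)$ and $e_i(t)$ be its gradients there with respect to $\theta$ and to $(h(t),\kappa(t))$. Regress $s_i(t)$ on $e_i(t)$ by least squares among those at risk at $t$, and call the residual $\tilde s_i(t)$. Compute
\begin{equation}\label{step}
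\hat\theta^{(1)}=\bar\theta+\hat J^{-1}\frac1{n_2}\sum_i\int_0^\tau\tilde s_i\,(dN_i-Y_i\bar\lambda_i\,dt),\qquad
\hat J=\frac1{n_2}\sum_i\int_0^\tau Y_i\tilde s_i\tilde s_i^\top dt.
\end{equation}
Exchange the halves and average the two results to obtain $\hat\theta$. The projection is that of McKeague and Sasieni (1994), applied to the linearized intensity, and the splitting follows Schick (1986).

For the intercept, fix $\theta=\bar\theta$ and restrict the integral in \eqref{ls} to $[0,n^{-1/3}]$. Minimize its average on the second half over constants $(h,\kappa)\in[-B,B]^2$, and let $\hat\gamma_0$ be minus the fitted $\kappa$.

\subsection{Computation in Design II}
With $d_{ij}=x_i-x_j$, let $\hat\beta$ minimize the convex function
\[
\Phi_n(b)=\frac1{n(n-1)}\sum_{i\ne j}\int_0^{d_{ij}^\top b}Z_i(u)\,du
\]
over $\|b\|\le2B$. This is a pairwise-difference estimator in the sense of Honor\'e and Powell (1994). It needs no basis functions, penalty or hazard constraints.

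\subsection{The cure fraction and its smoothing parameter}
In Design II we estimate $\mu=E\{q(z)U\}$ for a given function $q$ with $|q|\le1$. For $q=1$, the cure fraction is $1-\mu$. The difficulty lies with early dropouts, on whom $x$ has had little time to act. To measure it, define for $\sigma\ge n^{-1/2}$
\[
f_\sigma(t)=\min\Big\{1,\frac1{n\sigma t^2}\Big\}\,\ind\Big\{t<\frac1{n\sigma^2}\Big\},\qquad f_\sigma(0)=1.
\]

On the first half of the sample, compute $\hat\beta$ and choose $\hat\sigma\in\{2^jn^{-1/2}:j=0,1,\dots\}$ to minimize
\[
\sigma+\frac1{n_1}\sum_i(1-\delta_i)f_\sigma(L_i).
\]
Put $\varepsilon_1=(n\hat\sigma)^{-1/2}$, $\varepsilon_2=(n\hat\sigma^2)^{-1}$ and $\phi(t)=\min(t/\varepsilon_2,1)$. Let $\phi[l,r]=\{\phi(r)-\phi(l)\}/(r-l)$, read as the right derivative if $l=r$, and set
\[
g_v(l,r)=\frac{\phi[l,r]}{\iota(-v(r-l))},\qquad
\psi_v(t)=\frac{1-\phi(t)}{t\,\iota(-vt)}\,\ind\{t>\varepsilon_1\}.
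\]

On the second half, with $v_{ij}=d_{ij}^\top\hat\beta$, compute
\begin{align}
A_i(v)&=q(z_i)\big[\delta_ie^{vL_i}g_v(L_i,R_i)-(1-\delta_i)\psi_v(L_i)\big],\nonumber\\
A^*_j(v)&=q(z_j)\big[\delta_j\{v-v\phi(L_j)-g_v(L_j,R_j)\}+(1-\delta_j)\psi_v(L_j)\big],\nonumber\\
\hat\mu&=\sum_{i\ne j}v_{ij}\{A_i(v_{ij})+A_j^*(v_{ij})\}\Big/\sum_{i\ne j}v_{ij}^2.\label{muhat}
\end{align}
Truncate $\hat\mu$ to $[-1,1]$, and set it to zero if the denominator vanishes.

\section{Asymptotic properties of the estimators}
The first result concerns identification. It uses no model for $\pi(z)$ and no smoothness of $h$ or $k$.

\begin{theorem}\label{t1}
Suppose that two models satisfying \eqref{model} and A1 give the same law to the observed data, and that $\beta_1\neq0$ in one of them. Then they have the same $\beta$ and, almost surely, the same $\pi(z)$.
\end{theorem}
\noindent Proof: Given in Section S1.

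\medskip
Let $s(t)$ and $e(t)$ be the gradients of Section 3.1 at the true $\xi$, and put
\[
s^\circ=s-E(Yse^\top)\{E(Yee^\top)\}^{-1}e,\quad
J=E\int_0^\tau Ys^\circ s^{\circ\top}dt,\quad
\Omega=E\int_0^\tau Ys^\circ s^{\circ\top}\lambda\,dt .
\]

\begin{theorem}\label{t2}
Suppose that \eqref{model}, A1 and A2 hold. Then:
\begin{enumerate}
\item $J$ is non-singular, and $n^{1/2}(\hat\theta-\theta)\to N(0,J^{-1}\Omega J^{-1})$ in distribution.
\item $\hat\gamma_0-\gamma_0=O_p(n^{-1/3})$, uniformly over the laws satisfying these assumptions.
\item If $B$ is large enough, there is $c>0$ such that, for all large $n$, every estimator of $\gamma_0$ errs by at least $cn^{-1/3}$ with probability at least $1/4$ under one of these laws.
\end{enumerate}
\end{theorem}
\noindent Proof: Given in Sections S2 and S3.

\medskip
In Design II a single binary covariate is enough, and $\beta=0$ is allowed.

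\begin{theorem}\label{t3}
Suppose that \eqref{model}, A3 and A4 hold. With $u=d_{12}^\top\beta$, let $H=E\{d_{12}d_{12}^\top Z_1'(u)\}$, and let $\Sigma$ be the covariance matrix of $E[d_{12}\{Z_1(u)-Z_2(-u)\}\mid L_1,R_1,x_1]$. Then:
\begin{enumerate}
\item $E\|\hat\beta-\beta\|^2\le c/n$ for all $n\ge2$, where $c$ depends only on $(B,\tau,p)$.
\item $H$ is non-singular, and $n^{1/2}(\hat\beta-\beta)\to N(0,H^{-1}\Sigma H^{-1})$ in distribution.
\end{enumerate}
\end{theorem}
\noindent Proof: Given in Section S4.

\medskip
For a distribution $G$ on $[0,\tau]$, let $\mathcal P(G)$ be the set of laws satisfying \eqref{model} and A3--A5 under which $C\sim G$. Define
\[
\Psi_G(\sigma)=\int f_\sigma\,dG,\qquad \rho_n(G)=\inf_{\sigma\ge n^{-1/2}}\{\sigma+\Psi_G(\sigma)\}.
\]
The next theorem shows that $\rho_n(G)$ is the minimax risk for the cure fraction, up to constants.

\begin{theorem}\label{t4}
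Let $n\ge4$.
\begin{enumerate}
\item For every $G$ and every $|q|\le1$,
\[
\sup_{\mathcal P(G)}E|\hat\mu-\mu|\le c\,\rho_n(G),
\]
where $c$ depends only on $(B,\tau,p)$.
\item Let $q=1$ and $t_0>0$, and let $B$ exceed a constant depending only on $(t_0,\tau,p)$. For every $G$ with $G[t_0,\tau]\ge t_0$ and every estimator $\tilde\mu$,
\[
\sup_{\mathcal P(G)}E|\tilde\mu-\mu|\ge c'\rho_n(G),
\]
where $c'>0$ depends only on $(t_0,\tau)$. This remains true if $G$, $\beta$ and $h_0$ are known and monitoring is continuous.
\end{enumerate}
\end{theorem}
\noindent Proof: Given in Sections S2 and S5.

\medskip
Every $G$ other than the point mass at zero meets the condition in part 2 for some $t_0$. The estimator $\hat\mu$ does not use $G$. Thus neither adaptation to $G$, nor interval censoring, nor the unknown baseline costs anything in rate.

\section{Results for particular censoring patterns}
\subsection{Explicit rates}
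\begin{corollary}\label{c1}
For fixed $G$, $\rho_n(G)\to0$ if and only if $P(C=0)=0$, and $\rho_n(G)=O(n^{-1/2})$ if and only if $E(C^{-2})<\infty$. If $G[0,t]\asymp t^\alpha$ as $t\downarrow0$, then
\[
\rho_n(G)\asymp
\begin{cases}
n^{-\alpha/(2\alpha+1)},&0<\alpha\le1,\\
n^{-\alpha/(\alpha+2)},&1<\alpha<2,\\
(\log n/n)^{1/2},&\alpha=2,\\
n^{-1/2},&\alpha>2.
\end{cases}
\]
\end{corollary}
\noindent Proof: Given in Section S5.

\medskip
The rate is therefore set by the shortest follow-up times. Any guaranteed minimum follow-up gives the parametric rate, whereas dropout at a steady rate from the start gives $n^{-1/3}$. Since $q$ is arbitrary, the whole function $\pi(z)$ is identified under A3--A5 when $C>0$ almost surely.

\subsection{Application to a two-arm study}
Let $x\in\{0,1\}$ and let monitoring be continuous. Writing $\operatorname{ave}_j$ for the average over arm $j$, the equation $\nabla\Phi_n(b)=0$ becomes
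\[
\operatorname{ave}_1\Big\{L+\delta\,\frac{e^{bL}-1}{b}\Big\}=\operatorname{ave}_0\Big\{L+\delta\,\frac{1-e^{-bL}}{b}\Big\}.
\]
The left side increases in $b$ and the right side decreases.

As an example, let a fraction $\pi\in(0,1)$ be susceptible, with hazard $1+\beta x$, and stay until $\tau$. Let the cured drop out at a unit exponential time. In arm $0$ the observed event and dropout hazards are the constants $\pi$ and $1-\pi$. That arm is indistinguishable from an independently censored population with no cure, and its Kaplan--Meier curve converges to $e^{-\pi t}$ however large $\tau$ is. Yet for $\beta>0$ our theorems give $\beta$ at rate $n^{-1/2}$ and $\pi$ at rate $n^{-1/3}$.

The example also shows why the conditions are needed. If $\beta=0$, both arms look like arm $0$, and $\pi$ is not identified. Additivity matters as well. Under the Cox analogue $h_0(t;K)e^{\beta x}$ of \eqref{model}, all dropouts could be relabelled as susceptible with $h_0=0$ on $[0,\tau]$, without changing the data. Finally, the marginal baseline hazard is not identified in general, since $h_0(t;K_0,z)$ has no effect on the data for $t>\max K_0$.

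\section{Conclusion}
The hazard differences and cure probabilities of the mixture cure AH model can be recovered when dropout depends in an unknown way on cure status and baseline risk, and follow-up is short. Slopes keep the parametric rate. The level of the cure probability may not, and in Design II its optimal rate is known for every follow-up distribution.

These conclusions rest on constant additive effects among the susceptible, and the constants deteriorate as $\beta$ or $\tau$ approaches zero. We have not claimed that the root-$n$ estimators are efficient, nor studied them numerically. Design I without any continuously monitored sub-cohort remains open.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
We write $a\lesssim b$ if $a\le cb$, with $c$ depending only on $B$, $\tau$ and the dimensions. We use the following fact repeatedly. If the $c_j$ are distinct real numbers, the $P_j$ are polynomials, and the finite sum $\sum_jP_j(w)e^{c_jw}$ vanishes for uncountably many real $w$, then every $P_j$ is zero.

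\section{The observed intensity and Theorem \ref{t1}}
Let $S_0(t;c)=\exp\{-\int_0^th_0(s;c)ds\}$ and define
\begin{gather*}
a_0(t)=P(C_0\ge t\mid U=0),\qquad a_1(t)=E[\ind\{C_0\ge t\}S_0(t;C_0)\mid U=1],\\
h(t)=E[\ind\{C_0\ge t\}h_0(t;C_0)S_0(t;C_0)\mid U=1]/a_1(t).
\end{gather*}
By \eqref{model}, $h_0$ is bounded below. Hence $S_0$ is bounded and $h$ is finite almost everywhere. By A1, $a_0$ and $a_1$ are positive and tend to $1$ as $t\downarrow0$. Given $\W$, the probability of being at risk at $t$ is
\[
P(D\ge t\mid\W)\{(1-\pi)a_0(t)+\pi a_1(t)e^{-X(t)^\top\beta}\},
\]
and the sub-density of an observed event is
\[
P(D\ge t\mid\W)\,\pi a_1(t)\{h(t)+x(t)^\top\beta\}e^{-X(t)^\top\beta}.
\]
Their ratio is \eqref{crude}, with $k=a_0/a_1$. It is determined almost everywhere by the law of the data.

\begin{proof}[Proof of Theorem \ref{t1}]
Mark the second model by stars, and let $\beta_1\ne0$. Fix $V$ outside a null set. Put $h_V=h+x_2^\top\beta_2$ and $k_V=k\exp(X_2^\top\beta_2)$. By Fubini's theorem, there is a set $\mathcal T\subset(0,\tau)$ of full measure such that, for each $t\in\mathcal T$, the two intensities agree for almost every $w$ given $V$. Cross-multiplying gives
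\begin{equation}\label{row}
\ell_{1t}(w)+y\,\ell_{2t}(w)e^{\beta_1tw}-y^*\ell_{3t}(w)e^{\beta_1^*tw}=0,
\end{equation}
where $y,y^*>0$ depend on $w$ but not on $t$, and
\begin{gather*}
\ell_{1t}=h_V^*(t)-h_V(t)+(\beta_1^*-\beta_1)w,\\
\ell_{2t}=k_V(t)\{h_V^*(t)+\beta_1^*w\},\qquad
\ell_{3t}=k_V^*(t)\{h_V(t)+\beta_1w\}.
\end{gather*}
The polynomial $\ell_{3t}$ is not zero. Neither is $\ell_{2t}$, since the common intensity vanishes for at most one $w$.

For distinct $t_1,t_2,t_3\in\mathcal T$, the three equations \eqref{row} have the non-zero solution $(1,y,-y^*)$. Therefore
\begin{equation}\label{det}
\sum_{(i,j,l)}\operatorname{sgn}(i,j,l)\,\ell_{1t_i}\ell_{2t_j}\ell_{3t_l}\,e^{(\beta_1t_j+\beta_1^*t_l)w}=0,
\end{equation}
where the sum is over permutations of $(1,2,3)$. By A1(iii), this holds for uncountably many $w$.

Suppose $\beta_1^*\notin\{0,\beta_1\}$. The six exponents are distinct linear forms in $(t_1,t_2,t_3)$, so their values are distinct for almost every triple. All six coefficients are non-zero polynomials, which contradicts \eqref{det}.

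Suppose $\beta_1^*=0$. Grouping \eqref{det} by $j$ shows that $\ell_{1t}/\ell_{3t}$ is the same rational function at $t_2$ and $t_3$. By \eqref{row}, $(\ell_{2t}/\ell_{3t})e^{\beta_1tw}$ then agrees at $t_2$ and $t_3$ for uncountably many $w$. This is impossible.

Hence $\beta_1^*=\beta_1$, and $\ell_{1t}$ is constant in $w$. Suppose it is non-zero at three times $t_1,t_2,t_3\in\mathcal T$. Grouping \eqref{det} by $i$ shows that $\ell_{2t}/\ell_{3t}$ is the same at $t_2$ and $t_3$. By \eqref{row}, so is $(\ell_{1t}/\ell_{3t})e^{-\beta_1tw}$, which is again impossible. Thus $h_V=h_V^*$ almost everywhere, and \eqref{row} reduces to $yk_V(t)=y^*k_V^*(t)$. Letting $t\downarrow0$ along a sequence gives $y=y^*$.

Finally, $x_2(t)^\top(\beta_2-\beta_2^*)=h^*(t)-h(t)$ is non-random for almost every $t$. By A1(iii), $\beta_2=\beta_2^*$.
\end{proof}

\section{A two-point bound}
Let $G[t_0,\tau]\ge t_0$. For $\nu:[0,\tau]\to[0,1/4]$, define a model as follows. The covariates are time-fixed, independent and uniform on $[0,1]$, and $w$ is the first coordinate of $x$. Independently of them, $C\sim G$ and $K=K_0=[0,C]$. An individual is susceptible with probability $1/2+\nu(C)$, and then has hazard $1+w$. Let $P_\nu$ be the law of one observation, and put $\Gamma(t)=\int_{[t,\tau]}\nu\,dG$. The susceptible fraction is $1/2+\Gamma(0)$.

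\begin{lemma}\label{two}
There is $c_0=c_0(t_0,\tau)>0$ with the following property. If
\begin{equation}\label{small}
\int t^2\nu^2\,dG+\int_0^\tau\Gamma^2\,dt\le c_0/n,
\end{equation}
then every estimator of a real parameter errs, with probability at least $1/4$ under $P_0$ or under $P_\nu$, by at least half the difference between its two values.
\end{lemma}
\begin{proof}
Condition on the covariates and put $a=1+w\in[1,2]$. Right-censored times have sub-distribution $\{1-(1/2+\nu(t))(1-e^{-at})\}G(dt)$. Observed events have sub-density $ae^{-at}\{G[t,\tau]/2+\Gamma(t)\}$. Hence
\[
\chi^2(P_\nu,P_0)\le8\int t^2\nu^2dG+4\int_0^\tau\frac{\Gamma(t)^2}{G[t,\tau]}\,dt ,
\]
with $0/0=0$. For $t\le t_0$ the denominator is at least $t_0$. For $t>t_0$, the Cauchy--Schwarz inequality bounds the ratio by $\int_{[t,\tau]}\nu^2dG\le t_0^{-2}\int s^2\nu(s)^2G(ds)$.

Thus $n\chi^2\le\log2$ if $c_0$ is small. The $n$-fold products then have $\chi^2$ divergence at most $1$, and total variation distance at most $1/2$. The two error probabilities of any test sum to at least $1/2$, which gives the claim. This is Le Cam's method (Tsybakov, 2009, Chapter 2).
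\end{proof}

\section{Proof of Theorem \ref{t2}}
Let $F(w;\zeta)=(\zeta_1+\zeta_2w)/(1+e^{\zeta_3+\zeta_4w})$.

\begin{lemma}\label{curv}
Let $\zeta,\zeta^*$ range over a compact subset of $\mathbb R^4$, with $|\zeta_2|\ge c_1>0$. Suppose that either (a) $|\zeta_4|\ge c_1$, or (b) $\zeta_2^*=\zeta_2$ and $\zeta_4^*=\zeta_4$. Then $\|F(\cdot;\zeta^*)-F(\cdot;\zeta)\|_{L^2[0,1]}\ge c\|\zeta^*-\zeta\|$, where $c>0$ depends only on the compact set and $c_1$.
\end{lemma}
\begin{proof}
Otherwise, take a convergent sequence along which the ratio of the two norms tends to zero. In the limit, either there are $\zeta^*\ne\zeta$ with
\[
(\zeta_1^*+\zeta_2^*w)(1+e^{\zeta_3+\zeta_4w})\equiv(\zeta_1+\zeta_2w)(1+e^{\zeta_3^*+\zeta_4^*w}),
\]
or there is a unit vector $\dot\zeta$ with
\[
(\dot\zeta_1+\dot\zeta_2w)(1+e^{\zeta_3+\zeta_4w})\equiv(\zeta_1+\zeta_2w)(\dot\zeta_3+\dot\zeta_4w)e^{\zeta_3+\zeta_4w}.
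\]
Let $\zeta_4\ne0$. In the first identity, $\zeta_4^*\neq\zeta_4$ would force the left side to vanish, while the right side does not. So $\zeta_4^*=\zeta_4$. Comparing the terms without and with the exponential now gives $\zeta^*=\zeta$ in the first identity and $\dot\zeta=0$ in the second.

If $\zeta_4=0$, we are in case (b), where also $\dot\zeta_2=\dot\zeta_4=0$. Comparing the coefficients of $w$ and then the constants gives the same contradictions.
\end{proof}

\paragraph{Step 1: curvature.}
Let $\xi$ be the true value. Let $\xi^*$ be any measurable triple with components bounded by $2B$, and write $\Delta$ for differences between the two. We claim that
\begin{equation}\label{glob}
d^2:=E\int_0^\tau Y(\lambda_{\xi^*}-\lambda)^2dt\ \gtrsim\ \|\Delta\theta\|^2+\|\Delta h\|_{L^2}^2+\|\Delta\kappa\|_{L^2}^2 .
\end{equation}
Given $(t,V)$, we have $\lambda=F(w;\zeta)$ with
\[
\zeta=\big(h+x_2^\top\beta_2,\ \beta_1,\ \kappa+X_2^\top\beta_2-z_2^\top\gamma_2,\ t\beta_1-\gamma_1\big).
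\]
By A2, $d^2\gtrsim E\int_0^\tau\|F(\cdot;\zeta^*)-F(\cdot;\zeta)\|^2_{L^2[0,1]}dt$. The set of $t$ with $|t\beta_1-\gamma_1|\ge\tau/(4B)$ has length at least $\tau/2$. Lemma \ref{curv}(a) on this set gives $|\Delta\beta_1|+|\Delta\gamma_1|\lesssim d$.

We may therefore replace $(\zeta_2^*,\zeta_4^*)$ by $(\zeta_2,\zeta_4)$, changing $F$ by $O(d)$. Part (b) then yields
\[
E\int_0^\tau\big\{(\Delta h+x_2^\top\Delta\beta_2)^2+(\Delta\kappa+X_2^\top\Delta\beta_2-z_2^\top\Delta\gamma_2)^2\big\}dt\lesssim d^2 .
\]
The variance of the first bracket bounds $\Delta\beta_2$, and a bound on $\Delta h$ follows. The second bracket then bounds $\Delta\gamma_2$ and $\Delta\kappa$ in the same way. This proves \eqref{glob}.

When $\theta^*=\theta$, part (b) also gives, at each $t$,
\begin{equation}\label{loc}
E[Y(t)\{\lambda_{\xi^*}(t)-\lambda(t)\}^2]\gtrsim\Delta h(t)^2+\Delta\kappa(t)^2 .
\end{equation}
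Letting $\xi^*\to\xi$ along lines in \eqref{loc} shows that $E(Yee^\top)$ is uniformly positive definite. The same argument in \eqref{glob} gives $E\int Y\{v^\top s+g(t)^\top e\}^2dt\gtrsim\|v\|^2$ for every bounded measurable $g$. Hence $s^\circ$ is bounded and $J$ is non-singular.

\paragraph{Step 2: the preliminary rate.}
We use the following consequence of Theorem 3.4.1 and Lemma 3.4.2 of van der Vaart and Wellner (1996). Suppose a uniformly bounded class of losses has supremum-norm $\varepsilon$-entropy $O(1/\varepsilon)$, and each excess loss has second moment at most a constant times its mean. Then the empirical minimizer has excess risk $O_p(n^{-2/3})$, with tail bounds depending only on the constants involved.

Here the excess risk of $\xi^*$ is $d^2$. Its excess loss has second moment $O(d^2)$, because $N$ has at most one jump and $\lambda$ is bounded. Bounded Lipschitz functions have entropy $O(1/\varepsilon)$, and $\mathcal L_\xi$ is Lipschitz in $\xi$ for the supremum norm. By \eqref{glob}, uniformly over the model,
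\begin{equation}\label{prel}
\|\bar\theta-\theta\|+\|\bar h-h\|_{L^2}+\|\bar\kappa-\kappa\|_{L^2}=O_p(n^{-1/3}).
\end{equation}
The Lipschitz bounds then imply that $\bar h$ and $\bar\kappa$ are uniformly consistent.

\paragraph{Step 3: the slopes.}
Let $dM_i=dN_i-Y_i\lambda_idt$. At each $t$, we have $\sum_iY_i\tilde s_ie_i^\top=0$ and $\sum_iY_i\tilde s_is_i^\top=\sum_iY_i\tilde s_i\tilde s_i^\top$. Also $n_2^{-1}\sum_iY_i\|\tilde s_i\|^2\lesssim1$. Expanding $\lambda_i$ to second order about $\bar\xi$ in \eqref{step}, and using \eqref{prel}, gives
\[
\hat J(\hat\theta^{(1)}-\theta)=\frac1{n_2}\sum_i\int_0^\tau\tilde s_i\,dM_i+O_p(n^{-2/3}).
\]

For each $t$, the regression coefficients converge in probability to their population values. This follows from the law of large numbers, the consistency of $\bar\xi$, and Step 1. Thus $\Delta_n(t)=n_2^{-1}\sum_iY_i\|\tilde s_i-s_i^\circ\|^2$ is bounded and tends to zero in probability. Consequently $\int E\Delta_n\,dt\to0$ and $\hat J\to J$ in probability.

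The $\tilde s_i$ are predictable if the first half of the sample and all covariates are included in the initial $\sigma$-field. Hence
\[
E\Big\|n_2^{-1/2}\sum_i\int_0^\tau(\tilde s_i-s_i^\circ)dM_i\Big\|^2\lesssim\int_0^\tau E\Delta_n\,dt\to0 .
\]
Averaging over the halves gives $\hat\theta-\theta=J^{-1}n^{-1}\sum_{i=1}^n\int s_i^\circ dM_i+o_p(n^{-1/2})$. Part 1 follows from the central limit theorem.

\paragraph{Step 4: the intercept.}
Put $\varepsilon=n^{-1/3}$ and $\omega_0=(h(0),\kappa(0))$. For $\omega\in[-B,B]^2$, let $Q_n(\omega)$ be the average local criterion divided by $\varepsilon$. Let $Q$ be its mean given the first half. By \eqref{loc} and the Lipschitz bounds,
\[
Q(\omega)-Q(\omega_0)\ge c\|\omega-\omega_0\|^2-O(\varepsilon^2+\|\bar\theta-\theta\|^2).
\]
The $\omega$-derivatives of an individual's loss, up to order three, are $O(\varepsilon+N(\varepsilon))$. Those of $Q_n-Q$ therefore have mean zero and variance $O(1/(n\varepsilon))$.

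On a square, the supremum of a function is bounded by a constant times the sum of the $L^2$ norms of its derivatives up to order two (Sobolev's inequality). So $\sup\|\nabla(Q_n-Q)\|=O_p(n^{-1/3})$. The minimizer $\hat\omega$ therefore satisfies
\[
c\|\hat\omega-\omega_0\|^2\le O_p(n^{-1/3})\|\hat\omega-\omega_0\|+O_p(n^{-2/3}).
\]
All the bounds are uniform, which proves part 2.

\paragraph{Step 5: the lower bound.}
In Section S2, let $G$ be the equal mixture of the uniform law on $[0,\tau]$ and a point mass at $\tau$. Take $\nu=\eta\ind\{t\le n^{-1/3}\}$. Then \eqref{small} holds for a small fixed $\eta>0$. Here $h\equiv1$, $\gamma=0$ and
\[
\kappa(t)=t+\log\frac{G[t,\tau]/2-\Gamma(t)}{G[t,\tau]/2+\Gamma(t)},
\]
which is bounded and Lipschitz uniformly in $n$. Both models thus satisfy A1 and A2 for large $B$. Their intercepts differ by at least $4\Gamma(0)=2\eta n^{-1/3}/\tau$. Lemma \ref{two} gives part 3. \qed

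\section{The pairwise identities and Theorem \ref{t3}}
\begin{lemma}\label{transfer}
Assume \eqref{model} and A3, and put $u=(x-x^*)^\top\beta$. For bounded measurable $g$, $\psi$ and $q=q(z)$,
\begin{align}
E_x[q\delta e^{uL}g(L,R)]-E_{x^*}[q\delta g(L,R)]&=uE_{x^*}\Big[qU\int_0^Lg(l_t,r_t)\,\iota(-u(r_t-l_t))\,dt\Big],\label{T1}\\
(E_{x^*}-E_x)[q(1-\delta)\psi(L)]&=uE_{x^*}[qU(1-\delta)\psi(L)L\,\iota(-uL)],\label{T2}\\
(E_{x^*}-E_x)[L]&=uE_{x^*}\Big[U\int_0^Lr_t\,\iota(-ur_t)\,dt\Big].\label{T3}
\end{align}
\end{lemma}
\begin{proof}
Condition on $(U,K,z)$, whose law does not depend on $x$. If $U=0$, then $\delta=0$ and $L=C$, and both sides of each identity vanish.

Let $U=1$. Let $S$ and $S^*$ be the conditional survival functions at $x$ and $x^*$, so that $S(t)=S^*(t)e^{-ut}$. At $x$ we have $P(\delta=0)=S(C)$ and $P(L>t)=S(r_t)$ for almost every $t<C$, and likewise at $x^*$. Since $1-e^{-ut}=ut\,\iota(-ut)$, these give \eqref{T2} and \eqref{T3}.

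For \eqref{T1}, a gap $(l,r)$ of $K$ contributes to the left side
\[
g(l,r)\big[e^{ul}\{S(l)-S(r)\}-\{S^*(l)-S^*(r)\}\big]=u\,g(l,r)S^*(r)(r-l)\,\iota(-u(r-l)).
\]
The set $K$ itself contributes
\[
\int_Kg(t,t)\{-e^{ut}S'(t)+S^{*\prime}(t)\}dt=u\int_Kg(t,t)S^*(t)\,dt .
\]
The total is $u\int_0^Cg(l_t,r_t)\iota(-u(r_t-l_t))S^*(r_t)dt$, which is the right side.
\end{proof}

Because $\iota(v)=e^v\iota(-v)$, we have $m_u(l,r)=e^{ul}m_{-u}(l,r)$. Take $g=m_{-u}$ and $q=1$ in \eqref{T1}. Its right side becomes that of \eqref{T3}, and \eqref{key} follows.

The function $m_u(l,r)$ is smooth in $(u,l,r)$. For $r>0$, the derivative $\partial_u\log\iota(ur)$ is the mean of the density proportional to $e^{us}$ on $[0,r]$. This mean increases strictly with $r$, from the value $0$ at $r=0$. Hence $\partial_um_u(l,r)\ge0$ for $0\le l\le r$, with strict inequality if $l>0$.

\begin{proof}[Proof of Theorem \ref{t3}]
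The gradient $\nabla\Phi_n(\beta)$ is a U-statistic with the bounded symmetric kernel
\[
\tfrac12d_{12}\{Z_1(d_{12}^\top\beta)-Z_2(-d_{12}^\top\beta)\}.
\]
It has mean zero by \eqref{key}. By Hoeffding (1948), $E\|\nabla\Phi_n(\beta)\|^2\lesssim1/n$ and $n^{1/2}\nabla\Phi_n(\beta)\to N(0,\Sigma)$.

By compactness, $\partial_um_u(l,r)\ge c_1>0$ when $1/B\le l\le r\le\tau$ and $|u|\le4B^2$. Let $\hat S$ be the sample covariance matrix of the $x_i$. For each $i$, we have $(n-1)^{-1}\sum_jd_{ij}d_{ij}^\top\succeq\hat S$. Therefore
\[
\nabla^2\Phi_n(b)\succeq c_1\hat S\,\frac1n\sum_i\delta_i\ind\{L_i\ge1/B\}\qquad(\|b\|\le2B).
\]
By A4 and Chebyshev's inequality, the right side is at least $c_1I/(4B^2)$ outside an event of probability $O(1/n)$. Off that event, strong convexity gives $\|\hat\beta-\beta\|\lesssim\|\nabla\Phi_n(\beta)\|$. On it, $\|\hat\beta-\beta\|\le3B$. This proves part 1.

Next, $\nabla^2\Phi_n(\beta)\to H$ in probability, so $H$ is positive definite. The third derivatives of $\Phi_n$ are bounded on the ball, and $\hat\beta$ is interior with probability tending to one. Expanding $\nabla\Phi_n(\hat\beta)=0$ about $\beta$ proves part 2.
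\end{proof}

\section{Proofs of Theorem \ref{t4} and Corollary \ref{c1}}
\paragraph{Upper bound.}
Condition on the first half of the sample. Let $\Psi(\sigma)=E\{(1-\delta)f_\sigma(L)\}$. Since $L=C$ when $\delta=0$, we have $\Psi\le\Psi_G$. Concavity of $\phi$ gives
\begin{equation}\label{phi}
0\le\phi[l,r]\le1/\max(\varepsilon_2,r).
\end{equation}
Also $\int_0^L\phi[l_t,r_t]dt=\phi(L)$, because $L\in K$.

We first compute the bias. Fix $x_i=x$ and $x_j=x^*$, and write $u=d_{ij}^\top\beta$ and $v=v_{ij}$. Uniformly in $s\in[0,\tau]$, $\iota(-us)/\iota(-vs)=1+O(|v-u|)$. By \eqref{phi}, $\delta|e^{vL}-e^{uL}|g_v(L,R)\lesssim|v-u|$. Apply \eqref{T1} with $g=g_v$ and \eqref{T2} with $\psi=\psi_v$. Up to errors $O(|v-u|)$, the terms of $A_i(v)+A_j^*(v)$ then have the following means:
\begin{itemize}
\item the two terms in $g_v$ give $uE_{x^*}[qU\phi(L)]$;
\item the two terms in $\psi_v$ give $uE_{x^*}[qU(1-\delta)\{1-\phi(L)\}\ind\{L>\varepsilon_1\}]$;
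\item the remaining term gives $uE_{x^*}[qU\delta\{1-\phi(L)\}]$, since $\delta=U\delta$.
\end{itemize}
As $E_{x^*}(qU)=\mu$, the sum is
\[
u\mu-uE_{x^*}[qU(1-\delta)\{1-\phi(L)\}\ind\{L\le\varepsilon_1\}].
\]
Now $\{1-\phi(t)\}\ind\{t\le\varepsilon_1\}\le f_{\hat\sigma}(t)$. Hence the U-statistic
\[
\Xi=\frac1{n_2(n_2-1)}\sum_{i\ne j}v_{ij}\{A_i(v_{ij})+A_j^*(v_{ij})-v_{ij}\mu\}
\]
has conditional mean $O(\Psi(\hat\sigma)+\|\hat\beta-\beta\|)$.

We next bound its variance. On $\{\delta=1\}$ we have $T\le R\le\tau$. So \eqref{phi} and A5 give
\[
E\{\delta\phi[L,R]^2\}\le\int_{\varepsilon_2}^\infty2t^{-3}P\{T\le\min(t,\tau)\}dt\le2B/\varepsilon_2=2Bn\hat\sigma^2 .
\]
Moreover, $\psi_v(t)^2\lesssim t^{-2}\ind\{\varepsilon_1<t<\varepsilon_2\}\le n\hat\sigma f_{\hat\sigma}(t)$, and $n\hat\sigma^2\ge1$. The variance of a U-statistic of order two is at most $2/n_2$ times the second moment of its kernel. Thus $\Xi$ has conditional variance $O(\hat\sigma^2+\hat\sigma\Psi(\hat\sigma))$.

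Before truncation, $\hat\mu-\mu=\Xi/(2\hat\beta^\top\hat S\hat\beta)$, where $\hat S$ is now computed on the second half. By A4, A5 and Theorem \ref{t3}, the denominator is bounded away from zero outside an event of probability $O(1/n)$. Therefore, unconditionally,
\[
E|\hat\mu-\mu|\lesssim E\{\hat\sigma+\Psi(\hat\sigma)\}+n^{-1/2}.
\]

It remains to control $\hat\sigma$. Each $f_\sigma$ is non-increasing in $t$, with values in $[0,1]$. Integrating over its level sets shows that $\Psi$ differs from its empirical version by at most $\Delta$, uniformly in $\sigma$. Here $\Delta$ is the Kolmogorov distance between the empirical and true sub-distributions of the right-censored times. The inequality $P(\Delta>s)\le2e^{-2n_1s^2}$ (Massart, 1990) gives $E\Delta\lesssim n^{-1/2}$.

Since $\Psi_G$ is non-increasing, restricting $\sigma$ to the dyadic grid costs at most a factor of two. Hence $\hat\sigma+\Psi(\hat\sigma)\le2\rho_n(G)+2\Delta$. As $\rho_n(G)\ge n^{-1/2}$, part 1 follows.

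\paragraph{Lower bound.}
The models of Section S2 satisfy A3. They have $\|x\|\le p^{1/2}$, $\|\beta\|=1$, $\Var(x)=I/12$ and $P(T\le t)\le2t$. Also $P(L\ge t_0/2,\delta=1)$ is bounded below in terms of $t_0$. They therefore lie in $\mathcal P(G)$ for large $B$. They share $G$, $\beta$ and $h_0$, and monitoring is continuous.

If $\rho_n(G)<2n^{-1/2}$, take $\nu\equiv\eta n^{-1/2}$. The left side of \eqref{small} is at most $(\tau^2+\tau)\eta^2/n$.

Otherwise, put $\sigma=\rho_n(G)/2$. The definition of $\rho_n$ gives $\Psi_G(\sigma)\ge\sigma$. Take $\nu=\eta\sigma f_\sigma/\Psi_G(\sigma)$, so that $\nu\le\eta$ and $\Gamma(0)=\eta\sigma$. We have $t^2f_\sigma(t)\le1/(n\sigma)$, and $\Gamma$ vanishes beyond $1/(n\sigma^2)$. Hence
\[
\int t^2\nu^2dG\le\frac{\eta^2\sigma}{n\Psi_G(\sigma)}\le\frac{\eta^2}{n},\qquad
\int_0^\tau\Gamma^2dt\le\frac{\eta^2}{n}.
\]
In both cases \eqref{small} holds for a small $\eta=\eta(t_0,\tau)\le1/4$, and $\Gamma(0)\ge\eta\rho_n(G)/2$. Lemma \ref{two} proves part 2, with $c'=\eta/16$. \qed

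\begin{proof}[Proof of Corollary \ref{c1}]
The first claim follows from $G\{0\}\le\Psi_G(\sigma)\le G[0,1/(n\sigma^2))$.

If $E(C^{-2})<\infty$, use $\Psi_G(\sigma)\le E(C^{-2})/(n\sigma)$ at $\sigma=n^{-1/2}$. Conversely, suppose $\rho_n(G)<Mn^{-1/2}$ for all $n$. Monotonicity gives $\Psi_G(Mn^{-1/2})\le Mn^{-1/2}$, that is,
\[
\int_{[0,M^{-2})}\min\{n^{1/2},(Mt^2)^{-1}\}\,G(dt)\le M .
\]
Monotone convergence yields $E(C^{-2})<\infty$. This equivalence also settles the case $\alpha>2$.

For the other cases, monotonicity shows that $\Psi_G(\sigma_n)\asymp\sigma_n$ implies $\rho_n(G)\asymp\sigma_n$. Put $\varepsilon_1=(n\sigma_n)^{-1/2}$ and $\varepsilon_2=(n\sigma_n^2)^{-1}$. If $\varepsilon_2\le\varepsilon_1$, then $\Psi_G(\sigma_n)=G[0,\varepsilon_2)\asymp\varepsilon_2^\alpha$. If $\varepsilon_1<\varepsilon_2$, then
\[
\Psi_G(\sigma_n)=(\varepsilon_1/\varepsilon_2)^2G[0,\varepsilon_2)+2\varepsilon_1^2\int_{\varepsilon_1}^{\varepsilon_2}t^{-3}G[0,t]\,dt .
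\]
This is of order $\varepsilon_1^\alpha$ for $\alpha<2$, and of order $\varepsilon_1^2\{1+\log(\varepsilon_2/\varepsilon_1)\}$ for $\alpha=2$.

Take $\sigma_n$ to be the stated rate, so that $\varepsilon_2\to0$. For large $n$, the first formula applies when $\alpha\le1$ and the second when $1<\alpha\le2$. In each case, substitution gives $\Psi_G(\sigma_n)\asymp\sigma_n$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aalen, O.~O. (1989). A linear regression model for the analysis of life times. \emph{Stat. Med.} 8, 907--925.

Abbring, J.~H. and van den Berg, G.~J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B} 65, 701--710.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.

Delhelle, M., El Ghouch, A. and Van Keilegom, I. (2026). Copula based dependent censoring in cure models with covariates. arXiv:2608.26212.

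Delhelle, M. and Van Keilegom, I. (2024). Copula based dependent censoring in cure models. arXiv:2403.07963.

Deresa, N.~W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.

Heckman, J.~J. and Honor\'e, B.~E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Honor\'e, B.~E. and Powell, J.~L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.

Li, J. and Ma, J. (2024). Mixture cure semiparametric additive hazard models under partly interval censoring -- a penalized likelihood approach. arXiv:2401.01234.

Li, Y., Tiwari, R.~C. and Guha, S. (2007). Mixture cure survival models with dependent censoring. \emph{J. R. Stat. Soc. B} 69, 285--306.

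Lin, D.~Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.

Lou, Y., Sun, J. and Wang, P. (2026). Semiparametric cure regression models with informative case K interval-censored failure time data. \emph{Statist. Sinica} 36, 351--372.

Maller, R.~A. and Zhou, X. (1996). \emph{Survival Analysis with Long-Term Survivors}. Wiley.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

McKeague, I.~W. and Sasieni, P.~D. (1994). A partly parametric additive risk model. \emph{Biometrika} 81, 501--514.

Othus, M., Li, Y. and Tiwari, R.~C. (2009). A class of semiparametric mixture cure survival models with dependent censoring. \emph{J. Amer. Statist. Assoc.} 104, 1241--1250.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

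Shih, J.-H., Lo, S.~M.~S. and Wilke, R.~A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, L., Sun, J. and Tong, X. (2010). Regression analysis of case II interval-censored failure time data with the additive hazards model. \emph{Statist. Sinica} 20, 1709--1723.

Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Zhang, Z., Sun, J. and Sun, L. (2005). Statistical analysis of current status data with informative observation times. \emph{Stat. Med.} 24, 1399--1407.

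\endgroup
\end{document}
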